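# Verification of functional inequalities requires arbitrarily many Kronecker factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inequalities for polynomials of integral functionals can be verified by semidefinite programming, using certificates built from the first $K$ Kronecker powers of a moment matrix. We ask whether $K$ can be bounded once the integrals are fixed, and show that it cannot. For every $k$ we give an explicit polynomial of degree $7k-2$ in the same three integrals that is certified with $K=k$. It is not certified with any $K<k$, whatever the relaxation order, the degree of the multipliers, or the constant added to it. More generally, every extra Kronecker factor certifies new polynomials for every feasible linear matrix inequality whose recession cone is not polyhedral. On the cone of $2\times2$ positive semidefinite matrices, no finite list of valid polynomial matrix inequalities can replace the Kronecker powers.

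## 1. Introduction

Lyapunov analysis of partial differential equations leads to inequalities for *polynomials of integrals*, that is, polynomial expressions in finitely many integral functionals of an unknown function. Such expressions arise, for instance, in the stability analysis of fluid flows (Goulart and Chernyshenko, 2012).

Building on the occupation measures of Korda et al. (2018), Fantuzzi (2022) proposed a general method to verify these inequalities. The integrals are replaced by variables $\xi$ subject to a linear matrix inequality (LMI) $M(\xi)\succeq0$. Nonnegativity of a polynomial $f(\xi)$ is then certified by an identity

$$
f=\sum_{j=0}^K\big\langle M^{\otimes j},Q_j\big\rangle, \tag{1}
$$

where the $Q_j$ are positive semidefinite (PSD) polynomial matrices. Requiring them to be sums of squares (SOS) gives a semidefinite program (SDP). We call $K$ the *depth* of the certificate. Each unit of depth multiplies the size of the largest multiplier by the size of $M$, so one would like to know when to stop. Fantuzzi reports an example where computations succeed with $K=2$ but fail with $K=1$.

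There are good reasons to expect that a bounded depth does all the work. If the LMI defines a bounded set, depth one certifies every strictly positive polynomial (Scherer and Hol, 2006; Klep and Schweighofer, 2013). If $M$ is diagonal, the SOS version of (1) gives the preordering used by Schmüdgen (1991), and depths larger than the size of $M$ add nothing. If $M$ is $2\times2$, arbitrary products of depth-one certificates have depth at most three (Remark 1). Such products underlie the Positivstellensätze with denominators of Cimprič (2012) and Klep et al. (2023).

The closest negative results that we know concern the first two levels. Cimprič (2012, Examples 1 and 3) gives a $2\times2$ LMI whose depth-one certificates are not generated by finitely many scalar inequalities, and for which a block of $M\otimes M$ lies outside his matrix preordering. Klep et al. (2023, Remark 2.3) observe that a Cauchy–Schwarz inequality for moments has no SOS certificate of depth one. Guo (2025) uses (1) with *constant* multipliers on compact sets, where the depth must trivially grow with the degree of $f$. None of these results decides whether the depth is bounded for a fixed LMI when the multipliers have unrestricted degree.

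Here we show that the depth is unbounded, and that every step of the hierarchy is strict. We do so first for the cone of $2\times2$ PSD matrices (Theorems 5 and 6), then for all LMIs with a non-polyhedral recession cone (Theorem 9), and finally for explicit functional inequalities, uniformly in the relaxation order (Theorem 10). Our proof follows a principle of Hilbert (1888): the real zeros of a polynomial can force every term of a certificate to vanish at further points. We do not characterize the polynomials that have a certificate, and we leave open the case of non-diagonal LMIs whose recession cone is polyhedral.

## 2. A hierarchy of certificates

Write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $M^{\otimes0}=1$. A symmetric polynomial matrix is *PSD* if it is positive semidefinite at every real point, and *SOS* if it equals $W^{\mathsf T}W$ for a polynomial matrix $W$.

Given a symmetric polynomial matrix $M$, set $S(M)=\{\xi:M(\xi)\succeq0\}$. Let $\mathcal P_K(M)$ be the set of polynomials (1) with PSD multipliers of any degree, and let $\Sigma_K(M)\subseteq\mathcal P_K(M)$ be the subset obtained with SOS multipliers. Once linear equality constraints are eliminated, membership in $\mathcal P_K(M)$ is exactly the sufficient condition of Fantuzzi (2022, §4.2), who writes $\mathcal T_j(M,Q)$ for $\langle M^{\otimes j},Q\rangle$.

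**Problem (Collapse).** Given $M$, decide whether there is a $K$ such that $\Sigma_k(M)\subseteq\mathcal P_K(M)$ for all $k$.

A negative answer rules out a collapse of both the SOS and the PSD hierarchy. Our lower bounds also allow for denominators. We call a polynomial $f$ *$k$-hard for $M$* if

$$
rf\in\mathcal P_K(M)\quad\Longrightarrow\quad K+\deg r\ge k
$$

for every $K\geq 0$ and every polynomial $r$ that does not vanish identically on $S(M)$. In particular, a $k$-hard polynomial is not in $\mathcal P_{k-1}(M)$.

Identities of the form (1) are preserved by polynomial substitutions of the variables. They can also be transferred between matrices. We say that $G$ *generates* $M$ if

$$
M=W^{\mathsf T}W+\sum_iV_i^{\mathsf T}GV_i
$$

for finitely many polynomial matrices $W$ and $V_i$.

**Lemma 1.** *If $G$ generates $M$, then $\mathcal P_K(M)\subseteq\mathcal P_K(G)$ and $\Sigma_K(M)\subseteq\Sigma_K(G)$.*

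*Proof.* Write $W^{\mathsf T}W$ as a sum over the rows of $W$. Expanding $M^{\otimes j}$ then gives a sum of matrices $V^{\mathsf T}G^{\otimes i}V$ with $i\le j$. Moreover, $\langle V^{\mathsf T}G^{\otimes i}V,Q\rangle=\langle G^{\otimes i},VQV^{\mathsf T}\rangle$, and $VQV^{\mathsf T}$ is PSD or SOS whenever $Q$ is. ∎

We will often use two elementary facts.

- **(F1)** The entries of a PSD polynomial matrix $Q$ are bounded in absolute value by $\operatorname{tr}Q$. Hence $Q$ and its first derivatives vanish at every real zero of $\operatorname{tr}Q$.
- **(F2)** If two polynomials satisfy $|g_1|\le|g_2|$ on a cone with nonempty interior, then $\deg g_1\le\deg g_2$.

Throughout, we identify $(a,b,c)\in\mathbb R^3$ with

$$
X=\begin{pmatrix}a&b\\ b&c\end{pmatrix},
$$

so $S(X)$ is the PSD cone $\mathbb S^2_+$.

**Remark 1.** If $M$ is diagonal of size $\rho$, pairs of repeated factors can be absorbed into the multipliers, so the hierarchy collapses at $K=\rho$. For the matrix $X$, we have $2\det X=\epsilon^{\mathsf T}X^{\otimes2}\epsilon$ with $\epsilon=(0,1,-1,0)^{\mathsf T}$, and

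$$
(v^{\mathsf T}Xv)(w^{\mathsf T}Xw)=(v^{\mathsf T}Xw)^2+(v_1w_2-v_2w_1)^2\det X .
$$

Pairing the factors shows that every product of elements of $\Sigma_1(X)$ lies in $\Sigma_3(X)$. Products therefore cannot provide examples of large depth.

## 3. The cone of $2\times2$ matrices

We construct our examples in §3.1, study their zeros in §3.2, and prove lower bounds in §3.3. An integer $k\ge1$ is fixed, and $N=3k$.

### 3.1 An explicit family

Let $T_{2k}$ be the Chebyshev polynomial of degree $2k$, and set

$$
R(t)=2\,T_{2k}(2t-1),\qquad E(t)=R(t)^2-t^N,\qquad P(z,w)=R(zw)-z^N .
$$

Note that $R(0)=2$. The polynomial $E$ is positive at the $2k+1$ points of $[0,1]$ where $|R|=2$, and negative at the $2k$ roots of $R$ that separate them. Since $\deg E=4k$, all roots of $E$ are simple and lie in $(0,1)$.

We use the parametrization

$$
X(z,w)=\begin{pmatrix}zw&\frac{z+w}2\\ \frac{z+w}2&1\end{pmatrix},\qquad \det X(z,w)=-\tfrac14(z-w)^2 .
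$$

A symmetric polynomial in $z,w$ of degree at most $d$ in each variable has total degree at most $d$ in $zw$ and $z+w$. It therefore equals $g(X(z,w))$ for a unique form $g$ of degree $d$. We may thus define forms $h_k$ and $f_k$, of degrees $5k$ and $7k-2$, by

$$
h_k(X(z,w))=P(z,w)\,P(w,z),\qquad f_k=(2\det X)^{k-1}h_k . \tag{2}
$$

The PSD matrices with $c=1$ are exactly the matrices $X(z,\bar z)$ with $z\in\mathbb C$, and on them

$$
h_k(X(z,\bar z))=|P(z,\bar z)|^2 . \tag{3}
$$

**Lemma 2.** *There is a vector $q$ of real forms of degree $3k-1$ such that $f_k=q^{\mathsf T}X^{\otimes k}q$. In particular, $f_k\in\Sigma_k(X)$.*

*Proof.* Let $v(z)=(1,-z)^{\mathsf T}$. At $X=X(z,w)$, a direct calculation gives

$$
v(z)^{\mathsf T}Xv(z)=v(w)^{\mathsf T}Xv(w)=0,\qquad v(z)^{\mathsf T}Xv(w)=2\det X .
$$

Define $q$ by

$$
q(X(z,w))=\frac{P(z,w)\,v(w)^{\otimes k}-P(w,z)\,v(z)^{\otimes k}}{z-w}. \tag{4}
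$$

The numerator is antisymmetric in $z,w$ and has degree at most $N$ in each variable. The quotient is therefore a symmetric polynomial of degree at most $N-1$ in each variable, as required. Finally,

$$
q^{\mathsf T}X^{\otimes k}q=\frac{-2P(z,w)P(w,z)(2\det X)^k}{(z-w)^2}=f_k
$$

at $X=X(z,w)$, and both sides are forms of degree $7k-2$. ∎

### 3.2 Forced zeros

Let $\mathcal Z=\{(z,\bar z):z\in\mathbb C,\ P(z,\bar z)=0\}$. The next lemma is the key step. It shows that double zeros on this finite set force a polynomial to vanish on an entire curve.

**Lemma 3.** *Let $g\in\mathbb C[z,w]$ have degree less than $2N$ in each variable. If $g$ and its first derivatives vanish on $\mathcal Z$, then $g$ vanishes at every zero of $P$ in $\mathbb C^2$.*

*Proof.* The set $\mathcal Z$ is invariant under $(z,w)\mapsto(\zeta z,\zeta^{-1}w)$ whenever $\zeta^N=1$. The components of $g$ under this group action inherit the hypotheses. We may therefore assume that every monomial $z^iw^j$ of $g$ satisfies $i-j\equiv\sigma\pmod N$, for a fixed $0\le\sigma<N$.

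Since $|i-j|<2N$, we have $i-j=\sigma+(l-2)N$ with $l\in\{0,1,2,3\}$. Putting $t=zw$, so that $z^iw^j=z^{i-j}t^j$, we obtain

$$
g(z,t/z)=z^{\sigma-2N}\sum_{l=0}^3z^{lN}g_l(t).
$$

The bounds $0\le i,j\le 6k-1$ give

$$
\deg g_0,\ \deg g_1\le6k-1,\qquad \deg g_2\le6k-1-\sigma,\qquad \deg g_3\le3k-1-\sigma . \tag{5}
$$

They also give $g_0=t^{2N-\sigma}V$ for a polynomial $V$ with $\deg V<\sigma$, where $V=0$ if $\sigma=0$.

Set $H=\sum_{l}R^lg_l$. At a zero of $P$ we have $z\ne0$ and $z^N=R(t)$, so $g=z^{\sigma-2N}H(t)$ there. It suffices to show that $H=0$.

Let $t_0$ be a root of $E$. Since $R(t_0)\neq0$, there is a holomorphic branch $z(t)$ of $R(t)^{1/N}$ near $t_0$. From $|z(t_0)|^{2N}=R(t_0)^2=t_0^N$ we get $|z(t_0)|^2=t_0$. The curve $(z(t),t/z(t))$ thus passes through $\mathcal Z$ at $t=t_0$, and so $H$ vanishes to second order at $t_0$. Consequently, $H=E^2U$ for a polynomial $U$.

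Suppose that $U\ne0$. By (5),

$$
8k+\deg U=\deg H\le\max\{8k-1,\ 10k-1-\sigma\},
$$

so $\sigma+\deg U<2k$. Reducing $H=E^2U$ modulo $R$ gives

$$
t^{2N-\sigma}V\equiv t^{2N}U\pmod R .
$$

Since $R(0)\ne0$, it follows that $R$ divides $t^\sigma U-V$. This polynomial is nonzero because $\deg V<\sigma$, and its degree is less than $2k=\deg R$. This is a contradiction. ∎

We apply Lemma 3 on a real piece of the curve that lies outside the PSD cone. Choose $\tau>0$ such that $R$ and $E$ are positive on $(-\tau,\tau)$, and define

$$
\Gamma=\big\{c\,X(z,t/z):\ c>0,\ |t|<\tau,\ z=R(t)^{1/N}>0\big\}\subset\mathbb R^3 .
$$

**Lemma 4.** *The set $\Gamma$ has the following properties.*

1. *At every point of $\Gamma$, we have $f_k=0$ and $\nabla f_k\ne0$.*
2. *No nonzero polynomial of degree less than $k$ vanishes identically on $\Gamma$.*
3. *If polynomials $g$ and $r$ satisfy $\deg r<k$ and $|g|\le|r|f_k$ on $\mathbb S^2_+$, then $g=0$ on $\Gamma$.*

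*Proof.* (1) By (2),

$$
f_k(X(z,t/z))=\Big[-\tfrac12\big(z-\tfrac tz\big)^2\Big]^{k-1}\big(R(t)-z^N\big)\big(R(t)-t^Nz^{-N}\big).
$$

Fix $|t|<\tau$. At $z=R(t)^{1/N}$ the middle factor has a simple zero in $z$. The last factor equals $E(t)/R(t)\neq0$. The first is nonzero because $z^{2N}=R(t)^2\ne t^N$. The claim now follows from the homogeneity of $f_k$.

(2) Since $\Gamma$ is a cone, it suffices to consider a nonzero form $g$ of degree $d<k$. Then $z^dg(X(z,t/z))$ is a nonzero polynomial in $(z,t)$ of degree at most $2d<N$ in $z$. The polynomial $z^N-R(t)$ is irreducible, by Eisenstein's criterion at a simple root of $R$. The two polynomials are therefore coprime and have finitely many common zeros.

(3) By (F2), $\deg g\le8k-3$. Fix $c>0$, set $g_c(a,b)=g(ca,cb,c)$, and write $\delta=a-b^2$. There is a continuous function $C(a,b)$ such that

$$
|g_c(a,b)|\le C(a,b)\,\delta^{k-1}h_k(a,b,1)\qquad\text{whenever }\delta\ge0 .
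$$

Expand $g_c$ in powers of $\delta$ with coefficients in $\mathbb R[b]$. Letting $\delta\downarrow0$ shows that $g_c=\delta^{k-1}\tilde g$ for a polynomial $\tilde g(a,b)$. It satisfies $|\tilde g|\le Ch_k$ for $\delta\ge0$, and

$$
\deg\tilde g\le8k-3-2(k-1)=2N-1 .
$$

The polynomial $\hat g(z,w)=\tilde g(zw,\frac{z+w}2)$ thus has degree less than $2N$ in each variable. By (3), $\hat g(z,\bar z)=O(|z-z_0|^2)$ near each point $(z_0,\bar z_0)\in\mathcal Z$. Hence $\hat g$ and both of its first derivatives vanish on $\mathcal Z$. Lemma 3 gives $\hat g(z,t/z)=0$ whenever $z^N=R(t)$, which is the claim. ∎

### 3.3 Lower bounds

A PSD multiplier that vanishes on $\Gamma$ does so to second order, whereas $f_k$ vanishes there only to first order. This yields our first main result.

**Theorem 5.** *For every $k\ge1$, the form $f_k$ belongs to $\Sigma_k(X)$ and is $k$-hard for $X$.*

*Proof.* Membership is Lemma 2. Suppose that

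$$
rf_k=\sum_{j=0}^K\langle X^{\otimes j},Q_j\rangle \tag{6}
$$

with PSD multipliers, $r\ne0$, and $K+\deg r<k$. On $\mathbb S^2_+$, every term of the sum is nonnegative and $(\operatorname{tr}X)X\succeq(\det X)I$. Hence

$$
0\le(\det X)^j\operatorname{tr}Q_j\le(\operatorname{tr}X)^j\,rf_k\qquad\text{on }\mathbb S^2_+ .
$$

Since $j+\deg r<k$, Lemma 4(3) shows that $(\det X)^j\operatorname{tr}Q_j=0$ on $\Gamma$. There $z^2\neq t$, so $\det X\ne0$. By (F1), each $Q_j$ vanishes on $\Gamma$ together with its first derivatives.

Differentiating (6) now gives $r\nabla f_k=0$ on $\Gamma$. Parts (1) and (2) of Lemma 4 imply $r=0$, a contradiction. ∎

**Remark 2.** The bound $K+\deg r\ge k$ is sharp. For $0\le i<k$, modify (4) by replacing $v(w)^{\otimes k}$ with $w^iv(w)^{\otimes(k-i)}$, and $v(z)^{\otimes k}$ with $z^iv(z)^{\otimes(k-i)}$. The same calculation shows that $a^i(2\det X)^{k-i-1}h_k\in\Sigma_{k-i}(X)$. If $i$ is even, multiplying by the square $(2\det X)^i$ gives $a^if_k\in\Sigma_{k-i}(X)$.

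One might hope to avoid high Kronecker powers by adding redundant constraints, such as products of minors. Any finite list of constraints can be collected into one block-diagonal matrix, so the next result rules this out.

**Theorem 6.** *Let $G(X)$ be any symmetric polynomial matrix with $G\succeq0$ on $\mathbb S^2_+$. For every sufficiently large $k$ there is an $\varepsilon>0$ such that $f_k+\varepsilon\notin\mathcal P_1(G)$.*

*Proof.* Append the block $1$ to $G$, so that every element of $\mathcal P_1(G)$ has the form $\langle G,Q\rangle$ with $Q$ PSD. Let $s$ be the rank of $G$ over the field of rational functions. Since $G$ is symmetric, it has a principal $s\times s$ submatrix $G_0$ with $\Delta=\det G_0\not\equiv0$. If $G_1$ consists of the corresponding rows of $G$, then $G=G_1^{\mathsf T}G_0^{-1}G_1$. Thus $G_0$ satisfies $\Delta^2G=W^{\mathsf T}G_0W$ with $W=\operatorname{adj}(G_0)G_1$.

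Put $r=(\operatorname{tr}G_0)^{s-1}\Delta^2$ and take $k>\deg r$. Suppose that $f_k+\varepsilon\in\mathcal P_1(G)$ for all $\varepsilon>0$. Then there are PSD polynomial matrices $Q_\varepsilon$ with

$$
\Delta^2(f_k+\varepsilon)=\langle G_0,Q_\varepsilon\rangle . \tag{7}
$$

On $\mathbb S^2_+$ we have $(\operatorname{tr}G_0)^{s-1}G_0\succeq\Delta I$, and therefore

$$
0\le\Delta\operatorname{tr}Q_\varepsilon\le r\,(f_k+\varepsilon). \tag{8}
$$

By (F1) and (F2), the degrees of the $Q_\varepsilon$ are bounded. For $\varepsilon\le1$ so are their coefficients, as one sees by using (8) on a closed ball in $\mathbb S^2_+$ where $\Delta>0$. A subsequence thus converges, as $\varepsilon\to0$, to a PSD polynomial matrix $Q$ satisfying (7) and (8) with $\varepsilon=0$.

By Lemma 4(2), some point of $\Gamma$ has $\Delta\ne0$. At this point $\operatorname{tr}Q=0$ by Lemma 4(3). Then (F1) and (7) give $\nabla f_k=0$ there, contradicting Lemma 4(1). ∎

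## 4. Extension to general LMIs

We extend Theorem 5 in two steps. Hardness survives small perturbations (§4.1), and every non-polyhedral LMI cone has three-dimensional sections that approach $\mathbb S^2_+$ after rescaling (§4.2). A *pencil* is a symmetric matrix whose entries are linear forms.

### 4.1 Stability under perturbations

The following closedness argument is of a standard type (cf. Powers and Scheiderer, 2001; Reznick, 2005).

**Lemma 7.** *Consider pairs $(f,L)$, where $f(X)$ has degree at most $d$ and $L(X)$ is a pencil of fixed size that is positive definite at some point. The pairs for which $f$ is $k$-hard for $L$ form an open set. Moreover, if a form of degree $d$ is $k$-hard for $L$, it remains so after adding any terms of lower degree.*

*Proof.* Let $(g_i,L_i)\to(f,L)$, where $g_i$ is not $k$-hard for $L_i$. Then

$$
r_ig_i=\sum_{j=0}^{K_i}\langle L_i^{\otimes j},Q_{ij}\rangle,\qquad r_i\ne0,\qquad K_i+\deg r_i<k .
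$$

After normalizing and passing to a subsequence, we may assume that $K_i=K$ and $r_i\to r\ne0$. There are a closed ball $\mathcal B$ and a number $\kappa>0$ such that $L_i\succeq\kappa I$ on $\mathcal B$ for all large $i$. Hence

$$
0\le(\kappa s)^j\operatorname{tr}Q_{ij}(sX)\le(r_ig_i)(sX)\qquad(X\in\mathcal B,\ s>0). \tag{9}
$$

Letting $s\to\infty$ bounds the degrees of the $Q_{ij}$, and taking $s=1$ then bounds their coefficients. Passing to the limit along a subsequence gives $rf\in\mathcal P_K(L)$ with $K+\deg r<k$. Since $S(L)$ has nonempty interior, $r$ does not vanish identically on it, so $f$ is not $k$-hard.

For the last claim, let $f$ have a $k$-hard leading form of degree $d$. Then $s^{-d}f(sX)$ converges to this form as $s\to\infty$, so it is $k$-hard for large $s$. Because $L$ is homogeneous, hardness is invariant under this rescaling. ∎

**Remark 3.** Estimate (9) also shows that $Q_j=0$ for $j>\deg f$ in any certificate for $f$ with $M=X$. Among polynomials of degree at most $d$ that have an SOS certificate on $\mathbb S^2_+$, the largest depth needed thus lies between $\lfloor(d+2)/7\rfloor$ and $d$. Our examples attain the optimal order of growth.

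### 4.2 Non-polyhedral recession cones

We first locate a boundary point at which the cone is curved.

**Lemma 8.** *Let $L$ be a pencil with $L(e)=I$ for some $e$. If $S(L)$ is not polyhedral, there are points $\eta_0,\eta_1$ and an orthonormal basis in which*

$$
L(\eta_0)=\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad L(\eta_1)=\begin{pmatrix}0&B\\B^{\mathsf T}&C\end{pmatrix},\qquad A\succ0,\quad B\ne0 .
$$

*Proof.* The smallest eigenvalue $\lambda(\eta)$ of $L(\eta)$ is concave, hence differentiable on a dense set. Let $\eta$ be a point of differentiability, let $\ell$ be the derivative there, and let $\mathcal V$ be the eigenspace of $L(\eta)$ for $\lambda(\eta)$.

For each unit vector $v\in\mathcal V$, the linear function $v^{\mathsf T}L(\cdot)v$ majorizes $\lambda$ and agrees with it at $\eta$, so it equals $\ell$. The compression of $L(\eta')$ to $\mathcal V$ is therefore $\ell(\eta')I$ for every $\eta'$. If some $L(\eta')$ does not leave $\mathcal V$ invariant, then $\eta_0=\eta-\ell(\eta)e$ and $\eta_1=\eta'-\ell(\eta')e$ have the required properties.

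Otherwise, $\ell$ is a joint eigenvalue of the pencil, meaning that $L(\cdot)v=\ell(\cdot)v$ for some $v\ne0$. There are finitely many joint eigenvalues, because distinct ones have orthogonal eigenvectors, and each majorizes $\lambda$. If this alternative held at every point of differentiability, $\lambda$ would equal their minimum on a dense set, hence everywhere. Then $S(L)=\{\lambda\ge0\}$ would be polyhedral. ∎

Rescaling at the boundary point $\eta_0$, in the spirit of Benzécri (1960), gives our general result. Recall that a nonempty set $S(M)$ with $M(\xi)=M(0)+L(\xi)$ has recession cone $S(L)$.

**Theorem 9.** *Let $M(\xi)=M(0)+L(\xi)$, where $L$ is a pencil. Suppose that $S(M)$ is nonempty and $S(L)$ is not polyhedral. For every $k\ge1$ there is an $f\in\Sigma_k(M)$ of degree $7k-2$ such that $f+g$ is $k$-hard for $M$ whenever $\deg g<7k-2$. In particular, $f+\lambda\notin\mathcal P_{k-1}(M)$ for every constant $\lambda$.*

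*Proof.* Let $\mathcal E$ be the span of $S(L)$, and let $e$ lie in the relative interior of $S(L)$. For $\eta\in\mathcal E$, we have $L(e)\pm sL(\eta)\succeq0$ for small $s>0$, so $\ker L(e)\subseteq\ker L(\eta)$. By Lemma 1, we may apply a constant congruence to $M$ and assume that

$$
L(\eta)=\operatorname{diag}(L'(\eta),0)\quad\text{for }\eta\in\mathcal E,\qquad L'(e)=I .
$$

Apply Lemma 8 to the pencil $L'$ on $\mathcal E$, and work in the resulting basis. Let $M'$ be the leading principal block of $M$ with the same size as $L'$. Rescale $\eta_1$ so that $\tilde B=BA^{-1/2}$ has largest singular value $1$. For $\varepsilon>0$, define

$$
\Lambda_\varepsilon X=\varepsilon^2a\,e+\varepsilon b\,\eta_1+c\,\eta_0,\qquad D_\varepsilon=\operatorname{diag}(\varepsilon^{-1}I,A^{-1/2}).
$$

The map $\Lambda_\varepsilon$ is injective, since $L'(e)$, $L'(\eta_1)$ and $L'(\eta_0)$ are linearly independent. As $\varepsilon\to0$,

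$$
L_\varepsilon(X):=D_\varepsilon L'(\Lambda_\varepsilon X)D_\varepsilon\ \longrightarrow\ L_0(X):=\begin{pmatrix}aI&b\tilde B\\ b\tilde B^{\mathsf T}&cI\end{pmatrix}.
$$

A singular value decomposition of $\tilde B$ splits $L_0$ into scalar blocks equal to $a$ or $c$, and blocks

$$
\begin{pmatrix}a&sb\\ sb&c\end{pmatrix}=\frac{1+s}2X+\frac{1-s}2JXJ,\qquad J=\operatorname{diag}(1,-1),\quad 0<s\le1 .
$$

Thus $X$ generates $L_0$, and $f_k$ is $k$-hard for $L_0$ by Lemma 1 and Theorem 5. One block has $s=1$, so $U^{\mathsf T}L_0U=X$ for a constant matrix $U$. With $q$ from Lemma 2, the forms

$$
F_\varepsilon=q^{\mathsf T}(U^{\mathsf T}L_\varepsilon U)^{\otimes k}q
$$

converge to $f_k$. Since $L_0(I)=I$, Lemma 7 lets us fix $\varepsilon>0$ such that $F_\varepsilon$ is $k$-hard for $L_\varepsilon$.

Let $\pi$ be a linear left inverse of $\Lambda_\varepsilon$, and set

$$
f(\xi)=q(\pi\xi)^{\mathsf T}\big(U^{\mathsf T}D_\varepsilon M'(\xi)D_\varepsilon U\big)^{\otimes k}q(\pi\xi).
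$$

Then $f\in\Sigma_k(M)$ and $\deg f\le7k-2$. For any $\xi_0$ and any $g$ of degree less than $7k-2$, the polynomial $(f+g)(\xi_0+\Lambda_\varepsilon X)$ has leading form $F_\varepsilon$. Hence $\deg f=7k-2$, and this polynomial is $k$-hard for $L_\varepsilon$ by Lemma 7.

Finally, suppose that $r\,(f+g)\in\mathcal P_K(M)$, with $r(\xi_0)\ne0$ for some $\xi_0\in S(M)$. Substitute $\xi=\xi_0+\Lambda_\varepsilon X$. Since $M(\xi_0)\succeq0$, the pencil $L_\varepsilon$ generates

$$
M(\xi_0+\Lambda_\varepsilon X)=M(\xi_0)+\operatorname{diag}\big(D_\varepsilon^{-1}L_\varepsilon(X)D_\varepsilon^{-1},\,0\big).
$$

The substituted product therefore lies in $\mathcal P_K(L_\varepsilon)$. The substituted $r$ is nonzero and has degree at most $\deg r$, so $K+\deg r\ge k$. ∎

**Remark 4.** Theorem 9 and Remark 1 give a dichotomy. A cone defined by an LMI has *some* LMI description whose hierarchy collapses if and only if it is polyhedral. Cones in two dimensions are polyhedral, so the three variables in §3 are the fewest for which every description can fail to collapse.

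## 5. Examples

We return to functional inequalities for $u\in W^{1,p}((-1,1);\mathbb R^m)$ with $u(\pm1)=0$ and $p$ even. We recall the relaxation of Fantuzzi (2022) in this setting, without its optional symmetry constraints.

At relaxation order $\omega\ge1$, the variable $\xi_{\alpha,\beta,\gamma}$ represents $\int_{-1}^1x^\alpha u^\beta u_x^\gamma\,dx$, where $\alpha\le2\omega$ and $|\beta|+|\gamma|\le p$. The equality constraints are

$$
\xi_{\alpha,0,0}=\int_{-1}^1x^\alpha\,dx,\qquad \alpha\,\xi_{\alpha-1,\beta,0}+\sum_{i=1}^m\beta_i\,\xi_{\alpha,\beta-e_i,e_i}=0\quad(\beta\ne0), \tag{10}
$$

where the $e_i$ are unit multi-indices and terms with zero coefficient are omitted.

The LMI has two diagonal blocks. Both are Gram matrices of the monomials $x^\alpha u^\beta u_x^\gamma$ with $|\beta|+|\gamma|\le p/2$, written in terms of $\xi$. The first has weight $1$ and $\alpha\le\omega$. The second has weight $1-x^2$ and $\alpha\le\omega-1$. We denote by $M_\omega$ the restriction of this matrix to the affine space (10).

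### 5.1 Inequalities in three integrals

Consider either of the following cases.

**(a)** $m=2$, $p=2$, and $X(u)=\frac12\int_{-1}^1u_xu_x^{\mathsf T}\,dx$.

**(b)** $m=1$, $p=4$, and

$$
X(u)=\begin{pmatrix}I_2&I_3\\ I_3&I_4-I_2^2\end{pmatrix},\qquad I_j=\frac12\int_{-1}^1u_x^j\,dx .
$$

In both cases, $X(u)$ depends on three integrals. Let $X(\xi)$ be the corresponding polynomial matrix, and consider the problem

$$
\min\ \lambda\quad\text{subject to}\quad f_k(X(u))+\lambda\ge0\quad\text{for all }u . \tag{11}
$$

**Theorem 10.** *In cases (a) and (b), the optimal value of (11) is $0$. At every relaxation order $\omega\geq1$, the value $\lambda=0$ has an SOS certificate of depth $k$. No value of $\lambda$ has a PSD certificate of depth less than $k$, for any $\omega$ and any degree of the multipliers. The same holds with $f_k+\varepsilon(\operatorname{tr}X)^{7k-2}$ in place of $f_k$, for all sufficiently small $\varepsilon>0$.*

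*Proof.* We first show that, for every polynomial $f$,

$$
f(X(\xi))\in\mathcal P_K(M_\omega)\iff f\in\mathcal P_K(X), \tag{12}
$$

and likewise for $\Sigma_K$. Set $v=0$ in case (a) and $v=(0,a)^{\mathsf T}$ in case (b), and define

$$
H(X)=\begin{pmatrix}1&v^{\mathsf T}\\ v&X+vv^{\mathsf T}\end{pmatrix}=\begin{pmatrix}1&0\\ v&I\end{pmatrix}\begin{pmatrix}1&0\\0&X\end{pmatrix}\begin{pmatrix}1&v^{\mathsf T}\\0&I\end{pmatrix}.
$$

The triangular factors have polynomial inverses, so $X$ and $H(X)$ generate each other.

Constraints (10) include $\xi_{0,0,0}=2$ and $\xi_{0,0,e_i}=0$. Hence the rows and columns with $\alpha=0$ and $\beta=0$ in the first block of $M_\omega$ form the matrix $2H(X(\xi))$. Thus $M_\omega$ generates $X(\xi)$, and Lemma 1 proves (12) from right to left.

For the converse, index the rows and columns of $H(X)$ by the multi-indices $\gamma$ with $|\gamma|\le p/2$. In both cases, the $(\gamma,\gamma')$ entry depends only on $\gamma+\gamma'$. Call it $s_{\gamma+\gamma'}(X)$, and define a polynomial map $X\mapsto\xi(X)$ by

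$$
\xi_{\alpha,0,\gamma}=s_\gamma(X)\int_{-1}^1x^\alpha\,dx,\qquad \xi_{\alpha,\beta,\gamma}=0\quad(\beta\ne0).
$$

Since $s_0=1$ and $s_{e_i}=0$, this map satisfies (10). It also satisfies $X(\xi(X))=X$. Apart from zero rows and columns, each block of $M_\omega(\xi(X))$ is the Kronecker product of a constant PSD matrix with $H(X)$. Hence $X$ generates $M_\omega(\xi(X))$. Substituting $\xi=\xi(X)$ into a certificate and using Lemma 1 proves (12) from left to right.

The claims about certificates now follow from Theorem 5 and Lemma 7, together with $(\operatorname{tr}X)^{7k-2}\in\Sigma_1(X)$. In particular, $\lambda=0$ is feasible in (11), and taking $u=0$ shows that it is optimal. ∎

**Remark 5.** The map $\xi(X)$ sends $\mathbb S^2_+$ into $S(M_\omega)$, so Theorem 6 transfers as well. For any fixed $\omega$, no finite list of polynomial matrix inequalities valid on $S(M_\omega)$ solves all the problems (11) at bounded depth.

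### 5.2 Quadratic integrals of a scalar function

Both examples in Fantuzzi (2022, §5) have $m=1$ and $p=2$. In this case, the variables $\xi_{\alpha,0,2}$ do not appear in (10). Consider the section of the recession cone of $S(M_\omega)$ on which all other variables vanish.

For each $x\in[-1,1]$, the vector $\xi_{\alpha,0,2}=x^\alpha$ lies in this section. Its Hankel matrix has rank one, so it spans an extreme ray. The section thus has infinitely many extreme rays, and the recession cone is not polyhedral.

Theorem 9 therefore applies at every order $\omega\ge1$: each increase of $K$ verifies functional inequalities that no smaller depth verifies at that order. Unlike those in §5.1, these inequalities may depend on $\omega$.
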